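# A short proof of the second-order multiplier rules for set-valued optimization under the set criterion

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Taa's second-order Fritz John and Karush–Kuhn–Tucker rules for local weak $l$-minimal points of constrained set-valued problems in normed spaces ordered by solid cones. As in the original, the image of a second-order tangent set under a derivative of the data is assumed convex. The proof shows that a certain open convex set misses a line and then applies the Hahn–Banach theorem. It needs no calculus of tangent or normal cones, and it treats the ordinary and the asymptotic rules together. The Fritz John rule is obtained without Lipschitz hypotheses. The Karush–Kuhn–Tucker rule requires a constraint qualification and a Lipschitzian objective. The same elementary estimate gives the primal necessary conditions and a corrected form of the finite-dimensional sufficient condition.

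**Keywords** Set criterion · Second-order directional derivatives · Multiplier rules · Hahn–Banach theorem

**Mathematics Subject Classification** 54C60 · 90C46 · 49J53

## 1 Introduction

In the set criterion of Kuroiwa [9], feasible points of a set-valued problem are compared through their whole image sets. First-order conditions for such problems have been based on several derivatives. Jahn [4] worked with a difference of sets, Ha [3] with a Hausdorff-type distance, and Burlică et al. [2] with the excess of one set over another. Second-order conditions were developed for Pareto-type solutions by Jiménez and Novo [6, 7] in the single-valued case, and by Jahn et al. [5] and Khanh and Tung [8] in the set-valued case. Taa [12] extended the derivatives of [2] to second order and obtained primal and dual conditions under the set criterion. His work culminates in the multiplier rules [12, Propositions 7–10], which we regard as its main theorem.

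The only proof of these rules known to us is the one in [12]. It first establishes a primal condition, using a theorem of [6] that identifies the interior of a contingent cone with an interior tangent cone. It then separates the derivative image from the contingent cone to a product, and factors that cone by way of Clarke tangent cones. Finally, it recovers the signs of the multipliers and the complementarity relations from polar and normal cones.

Our aim is to remove these steps. Let $M$ be the derivative image, assumed convex as in [12]. Let $P$ be the product of the two ordering cones, and let $a\in -P$ be the first-order term. We check from the definitions that

$$(M+\operatorname{int}P)\cap\mathbb Ra=\varnothing .$$

Any continuous linear functional that vanishes on the line $\mathbb Ra$ and is positive on $M+\operatorname{int}P$ is then a pair of multipliers. The whole proof of the Fritz John rule consists of Lemma 1, Remark 2 and the proof of Proposition 3. It uses neither the Lipschitz hypotheses nor the hypotheses on first-order derivatives made in [12]. The Karush–Kuhn–Tucker rule follows when the objective is Lipschitzian and a constraint qualification holds.

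Several ingredients are borrowed. The passage to the product map, with the observation that it preserves feasibility, is the idea of [12, Lemma 2]. Lemma 1 is a variant of the estimate in the primal proofs of [12]. It exploits the classical fact that the radial cone to a convex cone $P$ at $p$ is $P+\mathbb Rp$ (see [1]). The case distinction in Proposition 2 is that of [7, 10, 12]. Our contribution is the arrangement, in which the tangent cones to the ordering cones are no longer needed to produce the multipliers.

Section 2 contains the notation and the basic estimate, and Section 3 recalls the derivatives. Section 4 treats the primal conditions and shows that the sufficient condition of [12] needs an additional hypothesis. Section 5 proves the multiplier rules and is independent of Section 4.

## 2 Preliminaries

Let $X,Y,Z$ be real normed spaces. Products carry the maximum norm, and $\mathbb B$ denotes the closed unit ball of the space in question. Let $C\subset Y$ and $Q\subset Z$ be pointed closed convex cones with nonempty interiors. We write

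$$C^+:=\{y^*\in Y^*:\langle y^*,c\rangle\ge0\ \ \forall c\in C\}$$

and define $Q^+$ likewise. In [12] these cones are denoted by $(-C)^\circ$ and $(-Q)^\circ$.

The excess of $A$ over $A'$ is $e(A,A'):=\sup_{y\in A}d(y,A')$, with $d(y,\varnothing):=+\infty$ and $e(\varnothing,A'):=0$. It is unchanged when both sets are translated by the same vector, and $e(A,A')<\rho$ implies $A\subset A'+\rho\mathbb B$.

The contingent cone $K(A,y)$ consists of the limits of sequences $(y_n)$ such that $y+t_ny_n\in A$ for some $t_n\to0^+$. The relation $0\in\operatorname{core}A$ means that, for every vector $z$, one has $sz\in A$ whenever $|s|$ is small enough.

Throughout, $F:X\rightrightarrows Y$ is a set-valued map and $\bar x$ is a point with $F(\bar x)\neq\varnothing$. We write $F+C$ for the map $x\mapsto F(x)+C$, called $Epi_CF$ in [12]. The map $F$ is *Lipschitzian at* $\bar x$ if there is $\kappa>0$ such that $F(x')\subset F(x)+\kappa\|x-x'\|\mathbb B$ for all $x,x'$ near $\bar x$.

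**Definition 1** A point $\bar x\in B\subset X$ is a *local weak $l$-minimal point* of $F$ on $B$ if

$$F(\bar x)\not\subset F(x)+\operatorname{int}C\quad\text{for all }x\in B\text{ near }\bar x .$$

Apart from elementary properties of convex sets, we use only the following form of the Hahn–Banach theorem.

**Separation theorem** (Mazur; see [11, II.3.1]) *Let $U$ be a nonempty open convex subset of a real normed space, and let $L$ be a linear subspace disjoint from $U$. Then some continuous linear functional vanishes on $L$ and is positive on $U$.*

**Lemma 1** *Let $P$ be a closed convex cone in a normed space, $p\in P$ and $q\in\mathbb Rp+\operatorname{int}P$. Let $t_n,\tau_n>0$ with $\tau_n/t_n\to0$. If the sets $A_n,A_n'$ satisfy*

$$e(A_n+P,\ A_n'+P+t_np+\tau_nq)=o(\tau_n),$$

*then $A_n\subset A_n'+\operatorname{int}P$ for all large $n$.*

*Proof* Write $q=\lambda p+k$, where $k+\delta\mathbb B\subset\operatorname{int}P$ and $\delta>0$. For large $n$ the excess is less than $\delta\tau_n$ and $t_n+\lambda\tau_n>0$. Hence

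$$A_n\subset A_n'+P+(t_n+\lambda\tau_n)p+\tau_n(k+\delta\mathbb B)\subset A_n'+\operatorname{int}P.\qquad\square$$

## 3 Second-order directional derivatives of set-valued maps

We state the definitions of [12] in sequential form. The symbol $\sigma$ takes two values: $\sigma=2$ for the ordinary notions and $\sigma={}''$ for the asymptotic ones.

**Definition 2** Fix $v\in X$. A *$\sigma$-path with direction $w$* is a sequence

$$x_n=\bar x+t_nv+\tau_nw_n,\qquad t_n,\tau_n>0,\quad t_n\to0,\quad \tau_n/t_n\to0,\quad w_n\to w,$$

given together with its parameters $t_n,\tau_n$. We require $\tau_n=t_n^2$ if $\sigma=2$, and $t_n^2/\tau_n\to0$ if $\sigma={}''$. For $S\subset X$, the set $K^\sigma(S,\bar x,v)$ consists of the directions of the $\sigma$-paths lying in $S$.

**Definition 3** Let $v,w\in X$ and $v',w'\in Y$.

1. We write $w'\in D^\sigma_-F(\bar x,v,v')(w)$ if, along every $\sigma$-path with direction $w$,
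$$e\big(F(\bar x)+t_nv'+\tau_nw',\ F(x_n)\big)=o(\tau_n).$$
2. We write $w'\in D^\sigma_{-l}F(\bar x,v,v')(w)$ if the same relation holds along at least one such path.
3. We write $w'\in D^\sigma_+F(\bar x,v,v')(w)$ if, along every such path,
$$e\big(F(x_n),\ F(\bar x)+t_nv'+\tau_nw'\big)=o(\tau_n).$$

The image of a set under any of these maps is the union of the images of its points.

**Remark 1** These are the tangent sets $K^2,K''$ of [12] and its derivatives with subscripts $H_-$, $H_{-l}$ and $H_+$. In the asymptotic case our $\tau_n$ is the product $t_ns_n$ of the two parameters used there. For $\sigma=2$, $v=0$ and $v'=0$, they reduce to $K(S,\bar x)$ and the first-order derivatives. Thus the necessary conditions below include the first-order ones.

**Remark 2** Let $G:X\rightrightarrows Z$ with $G(\bar x)\ne\varnothing$, and put $H(x):=F(x)\times G(x)$ and $P:=C\times Q$. The excess between two products, the first of them nonempty, is the larger of the excesses between their factors. Therefore

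$$D^\sigma_-(H+P)(\bar x,v,(v',v''))(w)=D^\sigma_-(F+C)(\bar x,v,v')(w)\times D^\sigma_-(G+Q)(\bar x,v,v'')(w).$$

Adding the same cone to both sets does not increase the excess. So the two factors contain $D^\sigma_-F(\bar x,v,v')(w)$ and $D^\sigma_-G(\bar x,v,v'')(w)$, respectively.

## 4 Primal second-order optimality conditions

In this section $B$ is any subset of $X$ containing $\bar x$. The primal conditions of [12] are stated with contingent cones to $\pm C$. The next lemma connects them with Lemma 1.

**Lemma 2** *For $p\in C$ one has $\operatorname{int}K(C,p)\subset\mathbb Rp+\operatorname{int}C$.*

*Proof* The set $U:=\mathbb Rp+\operatorname{int}C$ is nonempty, open and convex, so $\operatorname{int}\operatorname{cl}U=U$. If $p+ty\in C$ with $t>0$, then $y\in\mathbb Rp+C\subset\operatorname{cl}U$. Hence $K(C,p)\subset\operatorname{cl}U$. $\square$

The following result contains [12, Propositions 4 and 5] and needs no Lipschitz hypothesis.

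**Proposition 1** *Let $\bar x$ be a local weak $l$-minimal point of $F$ on $B$, and let $v\in X$ and $v'\in-C$. For either value of $\sigma$,*

$$D^\sigma_-(F+C)(\bar x,v,v')\big(K^\sigma(B,\bar x,v)\big)\cap\operatorname{int}K(-C,v')=\varnothing .$$

*If $B=X$, then also $D^\sigma_{-l}(F+C)(\bar x,v,v')(X)\cap\operatorname{int}K(-C,v')=\varnothing$.*

*Proof* An element $w'$ of either intersection provides a $\sigma$-path in $B$ along which

$$e\big(F(\bar x)+C,\ F(x_n)+C-t_nv'-\tau_nw'\big)=o(\tau_n).$$

Since $K(-C,v')=-K(C,-v')$, Lemma 2 allows us to apply Lemma 1 with $p=-v'$ and $q=-w'$. This gives $F(\bar x)\subset F(x_n)+\operatorname{int}C$ for large $n$, contrary to minimality. $\square$

We turn to sufficiency. Recall that $y\in F(\bar x)$ is a weak Pareto minimal point of $F(\bar x)$ if $y\notin F(\bar x)+\operatorname{int}C$.

**Proposition 2** *Let $X$ be a finite-dimensional Euclidean space, and let $F(\bar x)$ have a weak Pareto minimal point. Suppose that for every $v\in K(B,\bar x)\setminus\{0\}$ there exists $v'\in C$ such that*

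(i) *$D^2_+(F+C)(\bar x,v,v')(w)$ meets $\operatorname{int}K(C,v')$ for all $w\in K^2(B,\bar x,v)\cap v^\perp$;*

(ii) *$D''_+(F+C)(\bar x,v,v')(w)$ meets $\operatorname{int}K(C,v')$ for all nonzero $w\in K''(B,\bar x,v)\cap v^\perp$.*

*Then $\bar x$ is a local weak $l$-minimal point of $F$ on $B$.*

*Proof* Otherwise there are points $x_n\in B$ with $x_n\to\bar x$ and $F(\bar x)\subset F(x_n)+\operatorname{int}C$. Since $F(\bar x)\not\subset F(\bar x)+\operatorname{int}C$, we have $x_n\ne\bar x$. Passing to a subsequence, we may assume that $(x_n-\bar x)/\|x_n-\bar x\|$ tends to a unit vector $v\in K(B,\bar x)$.

Write $x_n=\bar x+t_nv+r_n$ with $r_n\perp v$. Then $t_n\to0^+$ and $r_n/t_n\to0$. After another extraction, either $r_n/t_n^2$ is bounded, and we put $\tau_n:=t_n^2$, or $\|r_n\|/t_n^2\to\infty$, and we put $\tau_n:=\|r_n\|$. We may assume that $r_n/\tau_n\to w\in v^\perp$, where $\|w\|=1$ in the second case.

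Thus $(x_n)$ is a path in $B$ with direction $w$, ordinary in the first case and asymptotic in the second. By (i) or (ii), some $w'\in\operatorname{int}K(C,v')$ satisfies

$$e\big(F(x_n)+C,\ F(\bar x)+C+t_nv'+\tau_nw'\big)=o(\tau_n).$$

Lemmas 1 and 2 yield $F(x_n)\subset F(\bar x)+\operatorname{int}C$ for large $n$. Hence $F(\bar x)\subset F(\bar x)+\operatorname{int}C$, a contradiction. $\square$

In [12, Proposition 6], conditions (i) and (ii) are imposed for *every* $v'$ in the set $D^2_{+l}(F+C)(\bar x,0,0)(v)\cap\partial C$. Here $D^2_{+l}$ is defined as $D^2_+$, with "at least one path" in place of "every path". The proof given there selects an element of this set. If the set is nonempty for each nonzero $v\in K(B,\bar x)$, that result follows from Proposition 2. Without this proviso it is false.

**Example 1** Take $X=Y=\mathbb R$, $B=C=\mathbb R_+$, $F(x)=\{-x\}$ and $\bar x=0$. For $v>0$ we have $D^2_{+l}(F+C)(0,0,0)(v)=(-\infty,-v]$, which misses $\partial C=\{0\}$. The hypotheses of [12, Proposition 6] therefore hold, (i) and (ii) being vacuous. Yet $F(0)\subset F(x)+\operatorname{int}C$ for every $x>0$.

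## 5 Dual second-order optimality conditions

Let $S\subset X$ and $G:X\rightrightarrows Z$, and let $\bar x$ belong to

$$B:=\{x\in S:G(x)\cap-Q\ne\varnothing\}.$$

Fix either value of $\sigma$, and vectors $v\in X$, $v'\in-\partial C$ and $v''\in-Q$. With $H$ and $P$ as in Remark 2, put

$$a:=(v',v''),\qquad W:=K^\sigma(S,\bar x,v),\qquad M:=D^\sigma_-(H+P)(\bar x,v,a)(W).$$

We begin with the Fritz John rule. For $\sigma=2$ it contains [12, Proposition 7], and for $\sigma={}''$ it contains [12, Proposition 8].

**Proposition 3** *Let $\bar x$ be a local weak $l$-minimal point of $F$ on $B$, and let $M$ be convex. Then there is a nonzero pair $(y^*,z^*)\in C^+\times Q^+$ such that $\langle y^*,v'\rangle=\langle z^*,v''\rangle=0$ and*

$$\langle y^*,w'\rangle+\langle z^*,w''\rangle\ge0\tag{1}$$

*for all $(w',w'')\in M$. In particular,* (1) *holds whenever*

$$w\in W,\qquad w'\in D^\sigma_-F(\bar x,v,v')(w),\qquad w''\in D^\sigma_-G(\bar x,v,v'')(w).\tag{2}$$

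*Proof* We claim that $M+\operatorname{int}P$ misses the line $\mathbb Ra$. If not, some $m\in M$ satisfies $-m\in\mathbb Ra+\operatorname{int}P$. By the definition of $M$, there is a $\sigma$-path $(x_n)$ in $S$ with

$$e\big(H(\bar x)+P,\ H(x_n)+P-t_na-\tau_nm\big)=o(\tau_n).$$

Lemma 1, with $p=-a$ and $q=-m$, gives $H(\bar x)\subset H(x_n)+\operatorname{int}P$ for large $n$. That is,

$$F(\bar x)\subset F(x_n)+\operatorname{int}C,\qquad G(\bar x)\subset G(x_n)+\operatorname{int}Q .$$

Since $G(\bar x)$ meets $-Q$, the second inclusion shows that $G(x_n)$ meets $-Q$. So $x_n\in B$, and the first inclusion contradicts minimality. The claim follows.

Suppose that $M\ne\varnothing$. The separation theorem gives a nonzero $\ell=(y^*,z^*)$ with

$$\ell(a)=0,\qquad \ell(m)+s\,\ell(k)>0\quad(m\in M,\ k\in\operatorname{int}P,\ s>0).$$

Letting $s\to0$ gives (1) on $M$, and hence under (2) by Remark 2. Letting $s\to\infty$ gives $\ell\ge0$ on $\operatorname{int}P$, so $y^*\in C^+$ and $z^*\in Q^+$. The numbers $\langle y^*,v'\rangle$ and $\langle z^*,v''\rangle$ are nonpositive and their sum is $\ell(a)=0$, so both vanish.

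If $M=\varnothing$, take $z^*=0$ and separate $v'+\operatorname{int}C$ from $\{0\}$, which is possible since $-v'\in\partial C$. The same two limits give a nonzero $y^*\in C^+$ with $\langle y^*,v'\rangle\ge0$, hence $\langle y^*,v'\rangle=0$. $\square$

**Remark 3** The use of a separation theorem is intrinsic to the statement. Let $S$ be a convex cone in $X=Y\neq\{0\}$ that contains $0$ and misses $-\operatorname{int}C$. Take $F(x)=\{x\}$, $Z=\mathbb R$, $Q=\mathbb R_+$, $G\equiv\mathbb R$ and $\sigma=2$, and let $\bar x,v,v',v''$ all be zero. Then $M=(\operatorname{cl}S+C)\times\mathbb R$, which forces $z^*=0$. Proposition 3 therefore supplies a nonzero functional separating $S$ from $-C$.

The Karush–Kuhn–Tucker rule below contains [12, Propositions 9 and 10]. There $G$ is also assumed Lipschitzian, and (3) is required with a single point of $W$ in place of $W$.

**Proposition 4** *In addition to the hypotheses of Proposition 3, suppose that $F$ is Lipschitzian at $\bar x$ and that*

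$$0\in\operatorname{core}\big(D^\sigma_-G(\bar x,v,v'')(W)+Q\big).\tag{3}$$

*Then the following assertions hold.*

(a) *The multipliers in Proposition 3 can be chosen with $y^*\ne0$.*

(b) *There is a continuous linear operator $T:Z\to Y$ with $Tv''=0$ and $T(Q)\subset C$ such that $w'+Tw''\notin\operatorname{int}K(-C,v')$ whenever* (2) *holds.*

*Proof* (a) If $M=\varnothing$, the preceding proof already gives $y^*\ne0$. Otherwise there are $w_1\in X$ and $w_1'\in D^\sigma_-(F+C)(\bar x,v,v')(w_1)$.

We first check that this derivative is nonempty at every $w\in X$. Let $\kappa$ be a Lipschitz constant, and choose $c\in C$ with $c+\kappa\|w-w_1\|\mathbb B\subset C$. A large multiple of an interior point of $C$ will do. If $(x_n)$ is a $\sigma$-path with direction $w$, then $x_n':=x_n+\tau_n(w_1-w)$ is a $\sigma$-path with direction $w_1$ and the same parameters. For large $n$ the Lipschitz property gives $F(x_n')+\tau_nc\subset F(x_n)+C$. Hence

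$$w_1'+c\in D^\sigma_-(F+C)(\bar x,v,v')(w).$$

By Remark 2, every element of $D^\sigma_-G(\bar x,v,v'')(W)$ is thus the second component of a point of $M$. If $y^*=0$, then (1) shows that $z^*\ge0$ on $D^\sigma_-G(\bar x,v,v'')(W)+Q$. By (3) this forces $z^*=0$, a contradiction.

(b) Choose $c_0\in C$ with $\langle y^*,c_0\rangle=1$, and put $Tz:=\langle z^*,z\rangle c_0$. Then $Tv''=0$ and $T(Q)\subset C$, and (1) reads $\langle y^*,w'+Tw''\rangle\ge0$. On the other hand, $v'+ty\in-C$ with $t>0$ implies $\langle y^*,y\rangle\le0$. So $y^*$ is nonpositive on $K(-C,v')$. Being nonzero, it is negative on the interior of that cone. $\square$

The argument for [12, Proposition 9] tacitly uses the nonemptiness that we verified in part (a). The next example shows that the Lipschitz hypothesis on $F$ cannot simply be deleted from Proposition 4.

**Example 2** Take $X=Y=Z=S=\mathbb R$, $C=Q=\mathbb R_+$, $F(x)=[-x^{1/3},\infty)$ and $G(x)=\{x\}$. Let $\sigma=2$, and let $\bar x,v,v',v''$ all be zero. Then $\bar x$ is weak $l$-minimal on $B=(-\infty,0]$.

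The set $D^2_-F(0,0,0)(w)$ equals $\mathbb R$ for $w>0$. It is empty for $w\le0$, as one sees from the path with $w_n=w-\tau_n$. Also $D^2_-G(0,0,0)(w)=\{w\}$. Hence $M=\mathbb R\times(0,\infty)$ is convex and (3) holds, but (1) forces $y^*=0$.

## 6 Conclusion

Under the convexity hypothesis of [12], the second-order Fritz John rule for the set criterion reduces to one inclusion between sets and the separation of an open convex set from a line. The argument is the same in the ordinary and asymptotic cases. A Lipschitz hypothesis enters only for the objective, and only when a constraint qualification is used to make its multiplier nonzero. The same inclusion gives the primal necessary conditions and, in finite dimensions, the sufficient condition in the corrected form of Proposition 2.

## References

1. Bonnans, J.F., Shapiro, A.: Perturbation Analysis of Optimization Problems. Springer, New York (2000)
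2. Burlică, M., Durea, M., Strugariu, R.: New concepts of directional derivatives for set-valued maps and applications to set optimization. Optimization **72**(4) (2023)
3. Ha, T.X.D.: A Hausdorff-type distance, a directional derivative of a set-valued map and applications in set optimization. Optimization **67**, 1031–1050 (2018)
4. Jahn, J.: Directional derivatives in set optimization with the set less order relation. Taiwanese J. Math. **19**, 737–757 (2015)
5. Jahn, J., Khan, A.A., Zeilinger, P.: Second-order optimality conditions in set optimization. J. Optim. Theory Appl. **125**, 331–347 (2005)
6. Jiménez, B., Novo, V.: Second order necessary conditions in set constrained differentiable vector optimization. Math. Methods Oper. Res. **58**, 299–317 (2003)
7. Jiménez, B., Novo, V.: Optimality conditions in differentiable vector optimization via second-order tangent sets. Appl. Math. Optim. **49**, 123–144 (2004)
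8. Khanh, P.Q., Tung, N.M.: Second-order conditions for open-cone minimizers and firm minimizers in set-valued optimization subject to mixed constraints. J. Optim. Theory Appl. **171**, 45–69 (2016)
9. Kuroiwa, D.: On set-valued optimization. Nonlinear Anal. **47**, 1395–1400 (2001)
10. Penot, J.-P.: Second-order conditions for optimization problems with constraints. SIAM J. Control Optim. **37**, 303–318 (1998)
11. Schaefer, H.H., Wolff, M.P.: Topological Vector Spaces, 2nd edn. Springer, New York (1999)
12. Taa, A.: Second-order optimality conditions for set-valued optimization problems under the set criterion. Positivity **28**, 47 (2024)
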